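# LS-SVR as the only regularized learner that is a posterior mean

Claude

*Autonomous unpublished manuscript*

**Abstract.** Least Squares Support Vector Regression (LS-SVR) minimizes a penalized loss and is also a Bayesian posterior mean. We prove that, with or without its bias term, it is the only learner with both properties that shares information across inputs. The loss ranges over a broad class of symmetric convex functions, and the penalty is arbitrary: it need not be convex or come from a kernel. The prior and the likelihood are also arbitrary, subject to positivity, continuity and an integrability condition. If the minimizer equals the posterior mean on every dataset, then the loss is quadratic, the penalty is a squared kernel norm, and the model is a Gaussian process with Gaussian noise, up to one common random scale. The proof rests on an exact reflection symmetry of the posterior, forced by data that confirm the current prediction.

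## 1 Introduction

Regularization and Bayesian inference have been compared at least since 1970, when Kimeldorf and Wahba identified smoothing splines with posterior means of Gaussian processes (GPs) [1]. The same identity holds for kernel ridge regression (KRR). It extends to LS-SVR [2], which adds an unpenalized bias to KRR, once the bias is given a flat prior [3].

Many other learners have received a Bayesian reading, including support vector regression (SVR) [4], the lasso [5] and neural networks with weight decay [6]. In these readings the learner is a *maximum a posteriori* (MAP) estimate. That does not make it the optimal prediction under squared error, which is the posterior mean. It also leaves open whether the learner is the posterior mean of some other model, with a different prior and different noise.

Mesquita et al. [7], following the evidence framework of [8], related LS-SVR to MAP estimation in a Bayesian radial basis function (RBF) network whose prior is built from the training set. They asked whether agreement of this kind amounts to equivalence of models. We take up the general question: *which regularized learners are the posterior mean of a single Bayesian model on all datasets, and which models are these?*

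Earlier answers fix the likelihood. For Gaussian denoising at one noise level, Gribonval [9] showed that every posterior mean solves some penalized least squares problem, and [10] extends this to several other noise laws. The penalty there changes with the noise level. The closest result to ours is due to Liu [11]. For Gaussian noise and squared loss, it characterizes Gaussian priors by the existence of one penalty that serves a set of noise variances with a positive finite accumulation point. Diaconis and Ylvisaker [12] characterized conjugate priors by linear posterior means within a given exponential family. Lee et al. [13] characterized the GP prior, for Gaussian noise and a given kernel, by a representer formula together with a factorization of the whole posterior.

We assume no noise family, no kernel, no linearity and no squared loss. All four are conclusions. In particular, SVR, robust kernel regression, the lasso and bias-free ReLU networks with weight decay are not posterior means under any regular prior and likelihood. Fig. 1 places the result among the known relations.

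```
  loss + arbitrary penalty
             |
             |  is a posterior mean (this work)
             v
        KRR / LS-SVR  <------ posterior mean [1,3] -------  GP prior and
                      -- only such model (this work) ---->  Gaussian noise
```
*Figure 1: Known and new implications. The model on the right is determined up to a common random scale.*

Two classical ideas enter the proof. Specially arranged samples have been used to characterize likelihoods since Gauss (see [14]), and the reflection we use is the associated distribution of random walk theory [15, XII.4].

Section 2 sets up both kinds of learner and Section 3 proves the theorem. We then discuss its scope and work through examples.

## 2 Preliminaries

### 2.1 Regularized learners in a nutshell

Let $\mathcal X$ be any set of inputs. A dataset $\mathcal D$ is a finite, possibly empty, list of pairs $(x,y)\in\mathcal X\times\mathbb R$. Inputs may repeat, and $+$ denotes concatenation.

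Let $\mathcal F$ be a class of real functions on $\mathcal X$, and let $\mathcal R:\mathcal F\to[0,\infty)$ be any penalty. A *regularized learner* returns, for each $\mathcal D$, a global minimizer $\hat f_{\mathcal D}$ of

$$\mathcal R(g)+\sum_{(x,y)\in\mathcal D}\rho\big(y-g(x)\big),\qquad g\in\mathcal F. \tag{1}$$

Ties may be broken in any way. We assume that $\mathcal F$ can take any values on any finite subset of $\mathcal X$. For a smaller class, such as linear functions, one restricts $\mathcal X$ to inputs that the class interpolates. On a finite set $W\subset\mathcal X$ the induced penalty is then finite:

$$R_W(h)=\inf\{\mathcal R(g):g|_W=h\},\qquad h\in\mathbb R^W .$$

The loss $\rho:\mathbb R\to\mathbb R$ is convex, even and not identically zero, with $\rho(0)=0$. Its right derivative $\psi$ satisfies

$$\psi(e+1)/\psi(e)\to1\qquad\text{as }e\to\infty. \tag{2}$$

This includes $|e|^q$ for all $q\ge1$ and the $\varepsilon$-insensitive, Huber and log-cosh losses. We write $\psi_\mu(y)=\psi(y-\mu)$.

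Let $k$ be a strictly positive definite kernel with Gram matrices $\Omega_W$. KRR with offset function $m$ is the case

$$\rho(e)=\tfrac\gamma2e^2,\qquad R_W(h)=c+\tfrac12(h-m)^\top\Omega_W^{-1}(h-m)\quad\text{for all finite }W. \tag{3}$$

LS-SVR is obtained by replacing $h$ with $h-b\mathbf 1$ in the quadratic form and minimizing over the bias $b$.

We say that $x$ *influences* $z\ne x$ if adding some labels at $x$ to some dataset changes the prediction at $z$. The learner is *connected* if $|\mathcal X|\ge2$ and the undirected graph of this relation is connected.

### 2.2 Bayesian regression in a nutshell

A *model* is a probability space, with prior $\Pi$, that carries a random probability density $p_x$ on $\mathbb R$ for each $x\in\mathcal X$. Given these densities, labels are independent, and a label at $x$ has density $p_x$. The target $f(x)$ is any Borel functional of $p_x$, such as its mean or median. Thus the noise may be unknown, skewed, heteroscedastic and dependent on $f$.

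Let $\mathcal P$ be the standard Borel space of positive continuous densities on $\mathbb R$. The model is *regular* if every $p_x$ takes values in $\mathcal P$ and, for all $x,z$ and $a>0$, there is $\delta>0$ with

$$\mathbb E\Big[(1+|f(z)|)\exp\Big(\delta\max_{|y|\le a}p_x(y)^2\Big)\Big]<\infty. \tag{4}$$

Condition (4) holds whenever $f$ is integrable and the densities are bounded by a constant. It also holds for Gaussian noise with an inverse-gamma variance and square-integrable $f$.

Write $L_{\mathcal D}=\prod_{(x,y)\in\mathcal D}p_x(y)$. The posterior is $\Pi_{\mathcal D}\propto L_{\mathcal D}\Pi$, with expectation $\mathbb E_{\mathcal D}$. All posteriors have the same null sets. By (4), $\mathbb E_{\mathcal D}[f(z)]$ is finite and continuous in the labels.

The standard example has a random scale $\sigma>0$ and

$$f\mid\sigma\sim \mathrm{GP}(m,\gamma\sigma^2k),\qquad p_x=\mathcal N(f(x),\sigma^2). \tag{5}$$

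Given $\sigma$, its posterior mean is the KRR predictor (3), which does not involve $\sigma$. Hence the unconditional posterior mean is also KRR. An inverse-gamma $\sigma^2$ gives a Student-$t$ process [16].

## 3 Main result

**Definition (Bayesian learner).** A regularized learner is *Bayesian* if there is one regular model such that $\hat f_{\mathcal D}(x)=\mathbb E_{\mathcal D}[f(x)]$ for every dataset $\mathcal D$ and every input $x$.

The idea is easiest to see with one input and standard Gaussian noise. Suppose the learner predicts $\mu$. Observing the label $\mu$ a further $j$ times cannot move the minimizer, yet it multiplies the posterior by $e^{-j(f-\mu)^2/2}$. The mean stays at $\mu$ for every $j$ only if the posterior is symmetric about $\mu$. We derive a version of this symmetry for an unknown likelihood.

In Lemmas 1–6 we fix a Bayesian learner and a finite set $W$. Datasets have their inputs in $W$, and functions are identified with vectors in $\mathbb R^W$. Thus $\hat f_{\mathcal D}$ minimizes

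$$J_{\mathcal D}(h)=R_W(h)+\sum_{(x,y)\in\mathcal D}\rho(y-h(x)).$$

A *batch* $B$ is a finite, possibly empty, list of labels at one input. It *confirms* $\mu$ if $t\mapsto\sum_{y\in B}\rho(y-t)$ is minimal at $\mu$. Let $[-e_0,e_0]$ be the zero set of $\rho$. The *anchor* at $\mu$ is the two-label batch $(\mu-e_0,\mu+e_0)$. Its loss is convex in $t$ and vanishes only at $t=\mu$.

Given $h$, add to $\mathcal D$ a total of $j$ anchors at $h(x)$ for each $x$ in some subset of $W$. Their loss at the new fit is at most $J_{\mathcal D}(h)-\min J_{\mathcal D}$, so the fit on that subset tends to $h$ as $j\to\infty$. This has two consequences.

- **(F1)** The fits are dense in $\mathbb R^W$. Hence $f$ is not almost surely confined to an affine hyperplane.
- **(F2)** Given $\mathcal D$, $x$ and a compact interval, there is a continuous path of batches $B_u$ at $x$, $u\in[0,1]$, along which $\hat f_{\mathcal D+B_u}(x)$ covers the interval. To obtain it, slide $j$ anchors from one side of the interval to the other, with $j$ large.

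Let $\mathcal G_{x,\mu}$ be the $\sigma$-field generated by the likelihoods $L_B$ of the batches at $x$ that confirm $\mu$ and have at most three labels.

**Lemma 1.** *If $h$ minimizes $J_{\mathcal D}$, then*

$$\mathbb E_{\mathcal D}\Big[f\,\Big|\,\bigvee_{x\in W}\mathcal G_{x,h(x)}\Big]=h .$$

*In particular, the minimizer is unique.*

*Proof.* Let $\mathcal E$ consist of one anchor at $h(x)$ for each $x\in W$. After adding $\mathcal E$ and any further batches that confirm the values of $h$, the only minimizer is $h$. Fix $z\in W$ and consider the finite signed measure

$$M=(f(z)-h(z))\,L_{\mathcal E}\,\Pi_{\mathcal D}.$$

For any generators $X_1,\dots,X_n$ of the $\sigma$-fields $\mathcal G_{x,h(x)}$, we get $\int X_1^{j_1}\cdots X_n^{j_n}\,dM=0$ for all integers $j_i\ge0$.

Put $U_i=\pm\sqrt{X_i}$, with independent fair signs. All mixed moments of $U$ under $M$ vanish. Each $X_i$ is a product of at most three density values, so (4) gives $U$ exponential moments of all orders under $|M|$. The Fourier transform of the image of $M$ under $U$ therefore equals its Taylor series, which is zero.

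Hence $M$ vanishes on $\sigma(X_1,\dots,X_n)$, and so on the $\sigma$-field in the statement. The factor $L_{\mathcal E}$ is positive and measurable for that $\sigma$-field, so it can be cancelled. Taking expectations gives $h=\hat f_{\mathcal D}$. ∎

The next lemma shows that $\mathcal G_{x,\mu}$ determines the entire density $p_x$ up to two possibilities.

**Lemma 2.** *The loss $\rho$ is differentiable. For $p\in\mathcal P$ and $\mu\in\mathbb R$, at most one $\theta\ne0$ makes $pe^{\theta\psi_\mu}$ a probability density. Let $r_\mu p$ be this density, or $p$ if there is none. Then $r_\mu$ is a Borel involution, and every $r_\mu$-invariant Borel function of $p_x$ is $\mathcal G_{x,\mu}$-measurable.*

*Proof.* Suppose $p,q\in\mathcal P$ give the same likelihood to all batches of size at most three that confirm $\mu$. Put $d(e)=\log(q/p)(\mu+e)$. A batch with labels $\mu+e_i$ confirms $\mu$ exactly when $0\in\sum_i\partial\rho(e_i)$. The union $I$ of the subdifferentials $\partial\rho(e)$ is a nondegenerate symmetric interval.

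Confirming pairs show that $d$ is odd, and that $d(e)=d(e')$ whenever $\partial\rho(e)$ meets $\partial\rho(e')$. So $\chi(a)=d(e)$, for $a\in\partial\rho(e)$, defines a function on $I$. Confirming triples give $\chi(a+b)=\chi(a)+\chi(b)$ whenever $a,b,a+b\in I$. Since $d$ is continuous, $\chi$ is bounded near zero, and hence linear. Thus, for some $\theta$,

$$d(e)=\theta a\qquad\text{for all }e\text{ and all }a\in\partial\rho(e). \tag{6}$$

We use Blackwell's theorem [17]: a countably generated sub-$\sigma$-field of a standard Borel space contains every Borel set that is a union of its atoms. It applies here because, by continuity, countably many confirming batches generate the same $\sigma$-field as all of them.

If $\rho$ is not differentiable, (6) forces $\theta=0$, so $p=q$. Then $f(x)$ is $\mathcal G_{x,\mu}$-measurable for every $\mu$. Lemma 1 makes it almost surely constant, contrary to (F1).

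So $\rho$ is differentiable, and (6) says $q=pe^{\theta\psi_\mu}$. The function $\theta\mapsto\int pe^{\theta\psi_\mu}$ is strictly convex where finite, so it equals $1$ at most twice. The nonzero root has a Borel graph, so it is a Borel function of $(p,\mu)$. The atoms are the sets $\{p,r_\mu p\}$, and Blackwell's theorem gives the last claim. ∎

Call a signed measure $M$ on $\mathcal P$ *odd* if $r_\mu$ maps it to $-M$. Then $|M|$ is invariant, and $r_\mu$ reverses the sign of $dM/d|M|$ almost everywhere. In particular, fixed points carry no mass. If $\varphi M$ is also odd, then $\varphi$ is invariant $|M|$-almost everywhere.

Suppose $\hat f_{\mathcal D}(x)=\mu$. Test Lemma 1 against the invariant functions $\varphi+\varphi\circ r_\mu$ of $p_x$. This shows that, for every $z$,

$$\big(\mathbb E_{\mathcal D}[f(z)\mid p_x=p]-\hat f_{\mathcal D}(z)\big)\,\Pi_{\mathcal D}(p_x\in dp)\quad\text{is odd.} \tag{7}$$

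Define the *score* of a batch by $S_B(t)=\sum_{y\in B}\psi(y-t)$. If $r_\mu p=pe^{\theta\psi_\mu}$, then

$$L_B(r_\mu p)=L_B(p)\,e^{\theta S_B(\mu)}. \tag{8}$$

**Lemma 3.** *Let $B,B'$ be batches at $x$, and let $\mu=\hat f_{\mathcal D+B}(x)$. Then*

$$S_{B'}(\mu)=S_B(\mu)\iff\hat f_{\mathcal D+B'}=\hat f_{\mathcal D+B}\iff\hat f_{\mathcal D+B'}(x)=\mu .$$

*Proof.* If the scores agree, then $L_{B'}/L_B$ is invariant by (8). Reweighting by it leaves the posterior mean unchanged, by Lemmas 1 and 2. So the first statement implies the second, which implies the third.

Assume the third. By (7) with $z=x$, the measures $(f(x)-\mu)\Pi_{\mathcal D+B}$ and $(f(x)-\mu)\Pi_{\mathcal D+B'}$, viewed on $\mathcal P$, are both odd. They are nonzero by (F1). Hence $L_{B'}/L_B$ takes the same value at $p$ and $r_\mu p$ for some $p\ne r_\mu p$. By (8), the scores agree. ∎

Fix $\mathcal D$ and $x$. By Lemma 3 and (F2), there are functions $\xi:\mathbb R\to\mathbb R$ and $G:\mathbb R\to\mathbb R^W$ such that, for every batch $B$ at $x$,

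$$\hat f_{\mathcal D+B}(x)=\mu\quad\Longrightarrow\quad S_B(\mu)=\xi(\mu),\qquad\hat f_{\mathcal D+B}=G(\mu). \tag{9}$$

By (F2), their graphs over compact intervals are compact, so both functions are continuous. We show that both are affine, using the following elementary fact.

- **(F3)** A continuous function $g$ on $\mathbb R$ is affine if every $t$ lies strictly inside arbitrarily short intervals whose chords pass through $(t,g(t))$.

Indeed, if $g$ exceeded one of its chords, the condition would fail at the leftmost point of maximal excess. The same argument applies to $-g$.

**Lemma 4.** *The function $G$ is affine. Moreover, almost surely:*

1. *$\mathbb E_{\mathcal D}[f\mid p_x]=G(f(x))$;*
2. *$f(x)$ is the unique zero of $t\mapsto\int p_x\psi_t$;*
3. *$\int p_xe^{\theta\psi}<\infty$ for all $\theta$ near zero.*

*Proof.* Write $f(x)=T(p_x)$ and $\lambda_p(t)=\int p\,\psi_t$.

*Step 1: collinear triples.* Draw the model from $\Pi_{\mathcal D}$, and let $B_N$ be the first $N$ of an infinite sequence of labels drawn from $p_x$. The sequence determines $p_x$ and is independent of $f$ given $p_x$. By martingale convergence,

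$$\hat f_{\mathcal D+B_N}\to\mathbb E_{\mathcal D}[f\mid p_x]\quad\text{almost surely.}$$

In particular $\mu_N=\hat f_{\mathcal D+B_N}(x)\to f(x)$, and continuity of $G$ gives claim 1. This conditional expectation is unchanged when a batch at $x$ is added to $\mathcal D$.

Let $\mathcal M$ be a countable dense set of reals that are not atoms of $f(x)$. For $\mu\in\mathcal M$, choose $B$ with $\hat f_{\mathcal D+B}(x)=\mu$. By (7), the measure $(T-\mu)\Pi_{\mathcal D+B}$ and all coordinates of $(G(T)-G(\mu))\Pi_{\mathcal D+B}$ are odd. Therefore $r_\mu$ preserves the null sets of the law of $p_x$, and for almost every $p$:

- $\mu$ lies strictly between $T(p)$ and $T(r_\mu p)$;
- the points of the graph of $G$ above $T(p)$, $\mu$ and $T(r_\mu p)$ are collinear.

*Step 2: identification of $T$.* Condition (2) implies that for all $a,\beta>0$ there is $C$ with

$$|\psi_\mu-\psi|\le\beta|\psi|+C\qquad\text{for }|\mu|\le a. \tag{10}$$

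By Step 1, almost every $p$ satisfies $\int pe^{\theta\psi_\mu}=1$ for some $\mu$ and some $\theta\ne0$. So the positive or the negative part of $\psi$ is $p$-integrable. By (10), $\lambda_p$ is either finite everywhere, identically $+\infty$, or identically $-\infty$.

Fix a rational $t$ and a vector $h$ with $h(x)=t$. Convexity and minimality give

$$(t-\mu_N)S_{B_N}(t)\le\sum_{y\in B_N}\big[\rho(y-\mu_N)-\rho(y-t)\big]\le J_{\mathcal D}(h)-\min J_{\mathcal D}.$$

Dividing by $N$, the law of large numbers yields $(t-T(p))\lambda_p(t)\le0$ for all rational $t\ne T(p)$. Hence $\lambda_p$ is finite. It is then continuous and strictly decreasing, and its zero is $T(p)$. This proves claim 2.

*Step 3: continuity of reflections.* For almost every $p$, Steps 1 and 2 hold at $p$ and at all its images under finitely many reflections $r_\mu$ with $\mu\in\mathcal M$. Fix such a $p$. From now on, let $T(q)$ denote the zero of $\lambda_q$ for any $q\in\mathcal P$ with $\int q|\psi|<\infty$. Put

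$$F_q(\theta,\mu)=\int q\,\frac{e^{\theta\psi_\mu}-1}{\theta},\qquad F_q(0,\mu)=\lambda_q(\mu).$$

Where finite, $F_q$ is strictly increasing in $\theta$ and strictly decreasing in $\mu$. If $F_q(\theta,\mu)=0$, then $r_\mu q=qe^{\theta\psi_\mu}$.

For $\mu\in\mathcal M$, the function $F_p(\cdot,\mu)$ has a zero $\theta(\mu)$. By monotonicity, this zero has the sign of $\mu-T(p)$ and is strictly increasing in $\mu$. Let $\Theta$ be the interior of $\{\theta:\int pe^{\theta\psi}<\infty\}$. By (10), $\Theta$ contains all numbers strictly between $0$ and any $\theta(\mu)$. It therefore contains every $\theta(\mu)$, and also $0$. This proves claim 3.

By (10) and dominated convergence, the integrals

$$\int p\,\psi_t\,e^{\theta\psi_\mu+\theta'\psi_{\mu'}}$$

are jointly continuous in all parameters while $\theta+\theta'\in\Theta$. In particular $F_p$, which is an average of such integrals, is continuous on $\Theta\times\mathbb R$. By monotonicity, its zero $\theta(\mu)$ exists for every real $\mu$ and is continuous. It follows that $\mu\mapsto T(r_\mu p)$ is continuous. By Step 1 it is unbounded in both directions, so it is onto $\mathbb R$.

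*Step 4: short chords.* Given $t$, choose a boundary point $\mu_0$ of the level set $\{\mu':T(r_{\mu'}p)=t\}$. The function

$$(\mu',\theta,\mu)\mapsto F_{r_{\mu'}p}(\theta,\mu)$$

is continuous near $(\mu_0,0,t)$, vanishes there, and is strictly increasing in $\theta$. Its zero in $\theta$ is thus continuous in $(\mu',\mu)$ near $(\mu_0,t)$. Hence

$$u=T(r_{\mu'}p),\qquad v=T(r_\mu r_{\mu'}p)$$

are continuous near $(\mu_0,t)$, where both equal $t$. The points of the graph of $G$ above $u,\mu,v$ are collinear when $\mu',\mu\in\mathcal M$, and so they are collinear throughout this neighborhood.

Take $\mu=t$, and take $\mu'$ close to $\mu_0$ with $u\ne t$. Put $q=r_{\mu'}p$. The strictly convex function $\theta\mapsto\int qe^{\theta\psi_t}$ has slopes of opposite signs at the two points where it equals $1$. These slopes are $\lambda_q(t)$ and $\lambda_{r_tq}(t)$. So $t$ lies strictly between $u$ and $v$, and (F3) applies to each coordinate of $G$. ∎

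**Lemma 5.** *Suppose that adding some batch at $x$ to some dataset $\mathcal D$ changes the prediction at $z\neq x$. Then $\rho(e)=\gamma e^2/2$ for some $\gamma>0$.*

*Proof.* For batches $A$ at $x$ and $B$ at $z$, let $\Phi(A,B)\in\mathbb R^2$ be the pair of predictions at $x$ and $z$ from $\mathcal D+A+B$. By Lemma 4, varying $A$ makes $\Phi(A,B)$ fill a nonvertical line $\Gamma_B$. Varying $B$ makes it fill a nonhorizontal line $\Gamma^A$. By hypothesis, $\Gamma_\emptyset$ is not horizontal.

We claim that $\Gamma^A\ne\Gamma_B$. Suppose both were the line $s=at+b$, with $a\ne0$. By Lemma 4, the variables $U=af(x)+b$ and $V=f(z)$ would satisfy

$$\mathbb E[V\mid U]=U,\qquad\mathbb E[U\mid V]=V$$

under $\Pi_{\mathcal D+A+B}$. Jensen's inequality for the strictly convex function $\sqrt{1+u^2}$, applied in both directions, gives $U=V$ almost surely. This contradicts (F1).

So $\Phi(A,B)$ is the only point of $\Gamma^A\cap\Gamma_B$. A point $(t,s)=\Phi(A,B)$ therefore lies on $\Gamma_{B'}$ exactly when $\Phi(A,B')=\Phi(A,B)$. By Lemma 3 at the input $z$,

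$$\text{for }(t,s)\in\Gamma_B:\qquad(t,s)\in\Gamma_{B'}\iff S_{B'}(s)=S_B(s). \tag{11}$$

No $\Gamma_B$ is horizontal. Otherwise it would meet $\Gamma_\emptyset$, and (11) would place all of it inside $\Gamma_\emptyset$. Consequently two scores agree nowhere, at exactly one point, or everywhere, according as their lines are disjoint, crossing or equal.

Suppose $\psi$ were constant on an interval. The scores of two nearby single labels would agree on an interval, and hence everywhere. Then $\psi$ would be periodic and monotone, hence constant, which is excluded. So $\psi$ is strictly increasing.

For $a>0$, consider the batches $(-a,a)$, $(0,0)$ and $(a,a)$. The third score exceeds the other two everywhere, so the three lines are parallel. The first two scores agree at $s=0$, so their lines meet and must coincide. Therefore

$$\psi(a-s)+\psi(-a-s)=2\psi(-s)\qquad\text{for all }a,s.$$

A continuous, odd, strictly increasing solution of this equation is $\psi(e)=\gamma e$ with $\gamma>0$. ∎

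When the loss is quadratic, we write each density uniquely as

$$p_x(y)=\nu_x(y)\,e^{\eta_xy-\Lambda_x(\eta_x)},\qquad\nu_x(0)=\nu_x(1)=1,\qquad\Lambda_x(\eta)=\log\int\nu_x(y)e^{\eta y}\,dy. \tag{12}$$

Both $\nu_x$ and $\eta_x$ are random. Let $I_x$ be the interior of the domain of $\Lambda_x$. By Lemma 4, almost surely $\eta_x\in I_x$ and $f(x)=\Lambda_x'(\eta_x)$.

The reflection $r_\mu$ keeps $\nu_x$ fixed and exchanges points $\eta\neq\eta^*$ such that

$$\mu=\frac{\Lambda_x(\eta^*)-\Lambda_x(\eta)}{\eta^*-\eta}. \tag{13}$$

In particular, $\nu_x$ is $\mathcal G_{x,\mu}$-measurable for every $\mu$.

**Lemma 6.** *If $\rho(e)=\gamma e^2/2$, then the function $\xi$ in (9) is affine.*

*Proof.* Drop the index $x$, and let $\pi$ be the conditional law of $\eta$ given $\nu$ under $\Pi_{\mathcal D}$. If $\hat f_{\mathcal D+B}(x)=\mu$, then $L_B$ equals $e^{\eta\xi(\mu)/\gamma}$ times a positive $r_\mu$-invariant factor. By (7), for each $\mu$ and almost every $\nu$, the measure

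$$(\Lambda'(\eta)-\mu)\,e^{\eta\xi(\mu)/\gamma}\,\pi(d\eta)$$

is odd. By Fubini's theorem, we can fix one $\nu$ for which this holds for almost every $\mu$. Then $\Lambda'$ takes values on both sides of almost every $\mu$, so it maps $I$ onto $\mathbb R$.

The measure $|\Lambda'(\eta)-\mu|\,e^{\eta\xi(\mu)/\gamma}\,\pi(d\eta)\,d\mu$ is invariant under $(\eta,\mu)\mapsto(\eta^*,\mu)$. It is carried by the pairs for which $\eta$ and $\eta^*$ are distinct points of $I$. Change variables from $\mu$ to $\eta^*$ using (13), for which

$$d\mu=\frac{|\Lambda'(\eta^*)-\mu|}{|\eta^*-\eta|}\,d\eta^*.$$

After cancelling the positive factor that is symmetric in $\eta$ and $\eta^*$, invariance becomes

$$e^{\eta\xi(\mu)/\gamma}\,\pi(d\eta)\,d\eta^*=e^{\eta^*\xi(\mu)/\gamma}\,\pi(d\eta^*)\,d\eta\qquad\text{on }I^2.$$

Thus $\pi$ is equivalent to Lebesgue measure on $I$. Writing its density as $e^{-V/\gamma}$, we obtain

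$$V(\eta^*)-V(\eta)=(\eta^*-\eta)\,\xi(\mu)\qquad\text{for almost every }(\eta,\eta^*).$$

For $\eta_1<\eta_2<\eta_3$, let $\mu_{ij}$ be the slope of the chord of $\Lambda$ between $\eta_i$ and $\eta_j$. Adding increments of $V$ gives

$$(\eta_3-\eta_1)\xi(\mu_{13})=(\eta_2-\eta_1)\xi(\mu_{12})+(\eta_3-\eta_2)\xi(\mu_{23})$$

for almost all triples, and by continuity for all. The same identity holds with each $\xi(\mu_{ij})$ replaced by $\mu_{ij}$. So the points of the graph of $\xi$ above $\mu_{12}<\mu_{13}<\mu_{23}$ are collinear. Every real number is a value $\Lambda'(\eta_2)$, and hence is the slope $\mu_{13}$ of arbitrarily short chords around $\eta_2$. Now apply (F3). ∎

**Theorem.** *Let a regularized learner be Bayesian.*

**(a)** *Its loss is differentiable. If some input influences another, then $\rho(e)=\gamma e^2/2$ for some $\gamma>0$.*

**(b)** *If $\rho(e)=\gamma e^2/2$, then there are a function $m$ and a strictly positive definite kernel $k$ on $\mathcal X$ such that (3) holds. That is, the learner is KRR.*

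**(c)** *If the learner is connected, then (3) holds, and every regular model whose posterior mean is the learner has the form (5), with these $m$, $k$ and $\gamma$.*

*Conversely, every regular model of the form (5) has KRR as its posterior mean.*

*Proof.* Part (a) follows from Lemmas 2 and 5, with $W$ containing the inputs involved. The converse was noted in Section 2.2.

*(b)* Fix $W$, and let $\hat f(y)$ be the fit to one label $y_x$ at each $x\in W$. Hold all labels but $y_x$ fixed. By (9), the value $\mu=\hat f(y)(x)$ satisfies

$$\gamma(y_x-\mu)=\xi(\mu).$$

This holds for every $y_x$, and $\xi$ is affine, so $\mu$ is affine in $y_x$. By Lemma 4, the whole vector $\hat f(y)$ is affine in each label separately. In particular, it is a polynomial.

The vector $\hat f(y)$ is a subgradient of the convex function

$$\Upsilon(y)=\max_h\big\{y^\top h-\tfrac12\|h\|^2-R_W(h)/\gamma\big\}.$$

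Being continuous, it is the gradient. The Hessian $H$ of $\Upsilon$ is positive semidefinite, and

$$\partial_zH_{xx}=\partial_x^2\,\hat f(y)(z)=0\qquad\text{for all }x,z.$$

So the diagonal of $H$ is constant. Its other entries are then bounded polynomials, hence also constant. Thus $\hat f(y)=Hy+h_0$.

The matrix $H$ is invertible. If $Hv=0$ with $v\ne0$, then $h_0$ would attain the maximum at $y=sv$ for every $s$, but $h_0+v$ does better for large $s$. Therefore every $h$ is a fit, and

$$R_W(h)/\gamma=y^\top h-\tfrac12\|h\|^2-\Upsilon(y),\qquad y=H^{-1}(h-h_0).$$

So $R_W$ is a polynomial of degree at most two. By Lemma 1 it has the unique minimizer $m=\hat f_\emptyset$, so its Hessian is positive definite. Call this Hessian $\Omega_W^{-1}$.

For $W'\subset W$, the penalty $R_{W'}$ is obtained from $R_W$ by minimizing over the other coordinates. By the Schur complement formula, $\Omega_{W'}$ is the corresponding submatrix of $\Omega_W$. These matrices therefore define a kernel $k$, and (3) holds.

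*(c)* By (a) and (b), the learner is KRR. The graph of pairs with $k(x,z)\ne0$ is connected, since otherwise the learner would not be. Hence every finite set lies in a finite $W$, with $|W|\ge2$, on which $\Omega_W$ is irreducible. Then $Q=\Omega_W^{-1}$ is irreducible as well.

Use (12) at each input of $W$, and put $\nu=(\nu_x)$, $\eta=(\eta_x)$ and $\Lambda(\eta)=\sum_x\Lambda_x(\eta_x)$. Then $f=\nabla\Lambda(\eta)$. Let $\pi$ be the prior law of $\eta$ given $\nu$, and let $\tilde\pi=e^{-\Lambda}\pi$.

By Lemma 1, the posterior mean of $f$ given $y$ and $\nu$ is still $\hat f(y)$, which solves $Q(\hat f-m)=\gamma(y-\hat f)$. So, for almost every $\nu$ and all rational $y$,

$$\int\big[Q(\nabla\Lambda-m)+\gamma\nabla\Lambda-\gamma y\big]\,e^{y^\top\eta}\,\tilde\pi(d\eta)=0.$$

The Laplace transforms of $\tilde\pi$ and $\nabla\Lambda\,\tilde\pi$ converge absolutely at all rational $y$. They are therefore entire, and the identity extends to complex $y$. Fourier uniqueness gives

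$$\gamma\nabla\tilde\pi=-\big[Q(\nabla\Lambda-m)+\gamma\nabla\Lambda\big]\tilde\pi$$

in the sense of distributions. On the open box $\prod_xI_x$, this reads

$$\gamma\nabla\pi=-Q(\nabla\Lambda-m)\,\pi. \tag{14}$$

By iterating (14), all derivatives of $\pi$ are locally finite measures, so $\pi$ has a smooth density. Along any segment, (14) is a linear ordinary differential equation, so this density vanishes nowhere. Hence $Q(\nabla\Lambda-m)=-\gamma\nabla\log\pi$ is a gradient. Equality of mixed partial derivatives gives

$$Q_{xz}\,\Lambda_z''(\eta_z)=Q_{xz}\,\Lambda_x''(\eta_x)\qquad\text{throughout the box.}$$

The coordinates vary independently and $Q$ is irreducible. So all the functions $\Lambda_x''$ equal one positive constant $\sigma^2$, which depends only on $\nu$.

Near zero, the moment generating function of $p_x$ is then that of $\mathcal N(f(x),\sigma^2)$, so these two laws coincide. Now $f=\sigma^2\eta+\text{const}$, and (14) gives

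$$f\mid\nu\sim\mathcal N(m,\gamma\sigma^2\Omega_W).$$

This law depends on $\nu$ only through $\sigma$. Since $\sigma^2$ is the variance of each $p_x$, it does not depend on $W$. This proves (5). ∎

An unpenalized bias calls for an improper prior. We handle it by conditioning on one observation, after which the posterior serves as a proper prior.

**Corollary.** *Suppose that $\mathcal F$ is closed under adding constants and that $\mathcal R(g+b)=\mathcal R(g)$ for all $b\in\mathbb R$. Suppose that the learner becomes connected and Bayesian when one fixed observation $(x_0,y_0)$ is appended to every dataset. Then the learner is LS-SVR, for some kernel and offset. The model given that observation has the form (5).*

*Proof.* Apply the Theorem to the penalty $\mathcal R(g)+\rho(y_0-g(x_0))$. The loss is quadratic, the model is (5), and for $W\ni x_0$,

$$R_W(h)+\tfrac\gamma2(y_0-h(x_0))^2=c+\tfrac12(h-m)^\top\Omega_W^{-1}(h-m).$$

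Replace $h$ by $h-b\mathbf 1$ and minimize over $b$. The left side becomes $R_W(h)$, and the right side becomes the LS-SVR penalty. ∎

## 4 Discussion and Limitations

The Theorem gives a precise answer to the question of model equivalence raised in [7]. If one regular model reproduces the predictions of a connected LS-SVR on all datasets, those predictions determine its prior and its likelihood. Only the distribution of the scale $\sigma$ remains free.

It also clarifies the effect of the hyperpriors proposed there. A prior on $\sigma$ in (5) changes the error bars and leaves the predictor unchanged. A nondegenerate prior on $\gamma$, or on the width of an RBF kernel, makes $f$ non-Gaussian given $\sigma$. If the resulting model is regular, no fixed loss and penalty of the kind in Section 2.1 can reproduce its posterior mean.

The proof uses repeated inputs and exactly chosen labels, which may have probability zero. Under natural continuity conditions this costs nothing. Suppose that $\mathcal X$ is a metric space, the members of $\mathcal F$ are continuous, and $\mathcal R$, extended by $+\infty$, is lower semicontinuous under pointwise convergence. Suppose also that $\mathbb E_{\mathcal D}[f(z)]$ is jointly continuous in $z$ and the data. Then minimality in (1) passes to limits, so it suffices to assume it on a dense set of datasets of each size.

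Several restrictions remain.

- The loss and penalty are the same for all datasets. Weights that depend on the sample size or are chosen by cross-validation are not covered. Some restriction of this kind is necessary, by [9].
- Regularity excludes discrete labels and priors that produce atomic laws, such as the Dirichlet process.
- We treat symmetric convex losses, global minimizers and posterior means. Other Bayes decisions, such as posterior medians, need further arguments.
- The result concerns exact equality and does not bound the distance from a learner to the nearest posterior mean.

## 5 Illustrative examples

### 5.1 Learners that are not posterior means

The $\varepsilon$-insensitive and absolute losses are not differentiable. By part (a), no choice of penalty makes them Bayesian. With an RBF kernel penalty, the Huber loss, the log-cosh loss and $|e|^q$ for $q\ne2$ are excluded as well, since a single nonzero label changes the prediction at every input.

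For the squared loss, part (b) requires each $R_W$ to be a positive definite quadratic. This excludes the lasso, whose induced penalty is homogeneous of degree one.

Next, consider a bias-free ReLU network with $d\ge2$ weight layers, penalized by the sum of its squared weights. Scaling all weights by $s>0$ scales the output by $s^d$. Hence $R_W(th)=t^{2/d}R_W(h)$ for $t>0$, on any set $W$ that the network interpolates. Its global least squares fit is therefore not Bayesian, at any width.

### 5.2 Connectedness is needed for Gaussianity

At each input, independently, take

$$p_x(y)=\frac{e^{\eta_xy}\cos\eta_x}{2\cosh(\pi y/2)},\qquad|\eta_x|<\pi/2,$$

with prior density proportional to $\cos^a\eta_x$, where $a>0$. These densities are bounded by $1$ and have mean $f(x)=\tan\eta_x$, so the model is regular.

After $N$ labels at $x$, integration by parts gives the posterior mean $\sum_i y_i/(N+a)$, an instance of [12]. This is KRR with a diagonal kernel, although neither the noise nor the prior is Gaussian. By part (c), such examples disappear when the inputs are connected.

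### 5.3 Error bars for LS-SVR

Consider LS-SVR with a Gaussian RBF kernel after one observation at $x_0$, and put $\kappa=k(x,x_0)$. Adding the loss of this observation to the penalty gives (3) with the kernel

$$k(x,x')-k(x,x_0)-k(x_0,x')+1+\gamma^{-1}.$$

By part (c), every regular model that reproduces all later predictions has

$$\operatorname{Var}f(x)=\gamma\,\mathbb E[\sigma^2]\,\big(2-2\kappa+\gamma^{-1}\big).$$

The limiting weight covariance in [7] is $(\Psi^\top\Psi)^{-1}$, where $\Psi$ is the matrix of the LS-SVR linear system. For one observation it assigns to the network output $b+\alpha\kappa$ the variance

$$1+(1+\gamma^{-1}-\kappa)^2 .$$

The first expression is affine in $\kappa$ and the second is quadratic. So these error bars cannot come from a regular model that serves all datasets, whatever the distribution of $\sigma$.

## 6 Conclusion

We have classified the connected regularized learners that are posterior means of regular Bayesian models. They are KRR and, with a free bias, LS-SVR. The squared loss, the kernel, the GP prior and the Gaussian noise all follow from asking one objective and one model to agree on every dataset.

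Two questions seem the most useful to pursue. One is a quantitative version, in which approximate agreement forces an approximately quadratic objective. The other is a classification of learners whose hyperparameters are chosen from the data.
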